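# Higher Moments of the Hypervolume Improvement Are Harder Than Its Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2025) showed that the expected hypervolume improvement (EHVI) is itself a hypervolume improvement, so it takes $\tilde O(n^{m/3})$ time for $n$ points and $m\ge4$ objectives. We ask whether the variance and the higher moments behave in the same way. We give subtraction-free algorithms for all moments and unconditional lower bounds for subtraction-free computation. As the order of the moment grows, the optimal exponent of $n$ tends to $1$ for two objectives, $3/2$ for three, and $m$ for every $m\ge4$. Thus, from four objectives on, visiting every grid cell is essentially optimal. The second moment already has exponent at least $\lfloor 2m/5\rfloor$, which separates it from EHVI for large $m$. For unrestricted algorithms, the same constructions give reductions from clique detection, which also apply to smooth nonlinear utilities.

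## Introduction

EHVI ranks a candidate in multi-objective Bayesian optimization by the mean of its random hypervolume improvement (HVI). The mean does not distinguish a safe small gain from an unlikely large one. With one objective, the generalized expected improvement addresses this by using higher moments (Schonlau, Welch, and Jones 1998).

Deng et al. (2025) proved that, for independent objectives, a change of coordinates turns EHVI into one deterministic HVI. They also expressed the batch criterion $q$EHVI through a constant number of HVIs. Several candidates therefore cost asymptotically no more than one, and one might expect the same when the improvement is squared or cubed. This leads to our question: *is the $k$-th moment of HVI also a particular hypervolume improvement, and what does it cost?*

Table 1 summarizes the answer. Throughout, $m$ and $k$ are constants, and $\tilde O$ hides logarithmic factors.

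| Moment | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m\ge6$ |
|---|---|---|---|---|---|
| $k=1$ (Deng et al.) | $1$ | $1$ | $\le4/3$ | $\le5/3$ | $\le m/3$ |
| $k=2$ | **1** | **1** | $[3/2,2]$ | **2** | $[\lfloor 2m/5\rfloor,\lfloor m/2\rfloor]$ |
| large $k$ | **1** | **3/2** ($k\ge3$) | **4** ($k\to\infty$) | **5** ($k\ge20$) | $\boldsymbol m$ ($k\ge72$) |

Table 1: Exponents of $n$. The first row permits subtraction. The other rows are new and concern subtraction-free computation. Bold entries are tight.

Our results are as follows.

- We give algorithms for all moments. In particular, the variance takes near-linear time for $m\le3$ (**Theorem 1**).
- We show that EHVI needs only $\tilde O(n^{(m+1)/3})$ operations without subtraction, so all moments can be compared in one model (**Theorem 2**).
- We prove the lower bounds in Table 1 and deduce that the identity of Deng et al. has no subtraction-free analogue for high moments (**Theorem 3**, **Corollaries 1–2**).
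- We reduce clique detection to the expected utility of HVI under Gaussian predictions (**Theorem 4**, **Corollary 3**).

## Background

### Related Works

Exact EHVI algorithms have used grids (Hupkens, Emmerich, and Deutz 2014), box decompositions (Yang et al. 2019), and, through the identity of Deng et al., the hypervolume algorithm of Chan (2013). The closest work beyond the mean is by Wang, Yang, and Affenzeller (2024). They point to higher moments as measures of risk, and they derive the distribution of HVI for $m=2$ as a sum of integrals over $(n+1)^2$ cells. We know of no earlier study of the complexity of the higher moments.

Lower bounds for the hypervolume in fixed dimension come from Klee's measure problem (Chan 2010; Bringmann 2013; Künnemann 2022; Gorbachev and Künnemann 2023). These bounds are conditional and have exponents at most $m/4$. Some assume the hyperclique hypothesis, whose refutation has since been announced (Fischer 2026). The arithmetic lower bounds of Emmerich (2026) concern growing dimension.

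### Moments of HVI

Let $A\subset(0,\infty)^m$ be finite, and let $\Psi=[0,\infty)^m\setminus\bigcup_{p\in A}[0,p)$ be the non-dominated region. Then $H(y)=\mathrm{vol}(\Psi\cap[0,y])$ is the HVI of $y$.

**Definition 1** (Moments). For a Gaussian vector $y$ with independent coordinates, let $\mathrm{EHVI}_k=\mathbb E[H(y)^k]$.

An *instance of size $n$* is a set $A$ of at most $n$ points together with a grid. The grid cuts each half-axis into at most $n+1$ intervals $I_{j,t}$, whose endpoints include the coordinates of $A$. The *offset* $o_j$ of $y_j$ in an interval is its distance from the left endpoint. Let $\lambda_{j,t}$ be the length of a bounded interval $I_{j,t}$, and let
$$\pi_{j,t,r}=\mathbb E[o_j^r\,\mathbf 1(y_j\in I_{j,t})],\qquad 0\le r\le k.$$
These truncated normal moments have closed forms, and we treat them as inputs.

Index grid cells by integer vectors. For $y$ in cell $a$,
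$$H(y)=\sum_{x\le a,\ x\subseteq\Psi}\ \prod_{j:x_j<a_j}\lambda_{j,x_j}\prod_{j:x_j=a_j}o_j.\tag{1}$$
Raising (1) to the power $k$ and taking expectations expresses $\mathrm{EHVI}_k$ as a polynomial $P_k(\lambda,\pi)$ with nonnegative coefficients. For $k=1$,
$$P_1=\sum_{x\subseteq\Psi}\prod_jw_{j,x_j},\qquad w_{j,t}=\pi_{j,t,1}+\lambda_{j,t}\sum_{t'>t}\pi_{j,t',0},\tag{2}$$
where the last term is absent for the unbounded interval. This is the identity of Deng et al.: EHVI is an HVI in which the grid intervals have the new lengths $w_{j,t}$.

**Definition 2** (Subtraction-free exponent). A *circuit* builds a polynomial from variables and positive constants by binary additions and multiplications. Let $\gamma(m,k)$ be the infimum of all $c$ such that $P_k$ has a circuit of size $O(n^c)$ for every instance of size $n$.

The circuit may depend arbitrarily on $A$, so preprocessing is free. The values of $(\lambda,\pi)$ arising from arbitrary lengths and independent distributions contain an open set. Hence any circuit that is correct for all of them computes $P_k$.

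We use three known results.

**Lemma 1** (Kaplan et al. 2008; Yang et al. 2019). *For $m\ge2$, $\Psi$ can be partitioned into $O(n^{\lfloor m/2\rfloor})$ grid-aligned boxes in $\tilde O(n^{\lfloor m/2\rfloor})$ time.*

**Lemma 2** (Atserias, Grohe, and Marx 2013; Ngo et al. 2018). *Suppose that $k\ge2$ relations have size $O(V)$ and each of their $O(1)$ attributes occurs in at least two of them. Then their join has size $O(V^{k/2})$ and can be listed in $\tilde O(V^{k/2})$ time.*

**Lemma 3** (Overmars and Yap 1991; stated in Chan 2021, Lemma 4.1). *Given $n$ axis-parallel flats and a parameter $r$, one can divide $\mathbb R^m$ into $O(r^m)$ boxes, each of whose interiors meets $O(n/r^j)$ of the flats of codimension $j$.*

## Computing the Moments

**Theorem 1.** *For $m,k\ge2$, $\mathrm{EHVI}_k$ can be computed from $(\lambda,\pi)$ without subtraction in $\tilde O(n^c)$ time, where*
$$c=\min\left\{m,\ \frac k2\left\lfloor\frac m2\right\rfloor,\ \frac m2\left\lfloor\frac m2\right\rfloor\right\}.$$
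*In particular, $\gamma(m,k)\le c$.*

*Proof.* We give three algorithms. Their control flow depends only on the order of the coordinates, and they are correct for all independent distributions.

Number the intervals of each axis in binary, and call the union of the intervals with a given prefix a *node*. Moving the origin of an offset to the right substitutes $o+\delta$ for $o$, where $\delta\ge0$. This keeps coefficients nonnegative. We can therefore tabulate the lengths and offset moments of all nodes bottom-up in $\tilde O(n)$ time. Those of any grid-aligned interval then cost $\tilde O(1)$.

**First bound.** For each set of axes, the coefficient of the corresponding product of offsets in (1) is a prefix sum over the other axes. All these coefficients, for all cells, take $O(n^m)$ time. Each cell then contributes to $\mathrm{EHVI}_k$ in constant time.

For the other two bounds, put $V=n^{\lfloor m/2\rfloor}$. By Lemma 1,
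$$H(y)=\sum_B\prod_j\rho_{B,j}(y_j),$$
where $B$ ranges over $O(V)$ boxes and the *ramp* $\rho_{B,j}(s)$ is the length of $B_j\cap[0,s]$.

**Second bound.** The support of a ramp is a disjoint union of nodes, at most four per depth, on each of which the ramp is affine in the offset with nonnegative coefficients. Group the resulting products of nodes by their depth vectors. This writes $H$ as a sum of $\tilde O(1)$ *layers*. Each layer is supported on $O(V)$ products of nodes and is multilinear on each of them. It suffices to compute the expectation of a product of $k$ layers.

For each axis $j$, let one factor of greatest depth *own* $j$, and let $d_j$ be the greatest depth among the other factors. Let $J_i$ be the set of axes owned by factor $i$. Enlarge its boxes along every $j\in J_i$ to the ancestor nodes of depth $d_j$. On an enlarged box, the factor has the form
$$\sum_{S\cap J_i=\emptyset}h_S(y_{J_i})\prod_{j\in S}o_j.$$
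For every enlarged box, tabulate the expectation, over its $J_i$-projection, of each $h_S$ times each monomial in the $J_i$-offsets with individual degrees below $k$. Summing over the original boxes does this in $\tilde O(V)$ time.

Now take one enlarged box from each factor, with nonempty intersection. On axis $j$, the intersection is the owner's node of depth $d_j$. Express all offsets relative to the intersection and expand the product. The sets $J_i$ partition the axes, so independence turns each of the $O(1)$ terms into a product of table entries.

The intersecting tuples form a join on the bits naming the nodes. The bits of each axis can be grouped into at most $k$ attributes, and after the enlargement each attribute occurs in at least two factors. Lemma 2 gives time $\tilde O(V^{k/2})$.

**Third bound.** We adapt the recursion of Chan (2013), starting from the region $\Gamma=[0,\infty)^m$. A box $B$ *bends* on axis $j$ if an endpoint of $B_j$ is interior to $\Gamma_j$. It is *live* if it bends on at least two axes. On $\Gamma$, the boxes that are not live contribute
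$$\sum_j\sum_{S\not\ni j}f_{j,S}(y_j)\prod_{i\in S}o_i,\tag{3}$$
with offsets taken in $\Gamma$. The endpoints of the live boxes cut $\Gamma_j$ into slabs. For each slab, we store the expectations over that slab of all monomials of degree at most $k$ in the slab offset and the functions $f_{j,S}$. This table has constant size.

Suppose that we cut $\Gamma$ at a slab boundary. In each half, the tables change in three ways.

1. Moving the origin replaces the $f_{j,S}$ by nonnegative combinations of themselves.
2. A box that ceases to be live adds nonnegative multiples of $\rho_{B,j}$ to the $f_{j,S}$. Here $j$ is its bending axis, or any axis if it has none. These additions are affine on each current slab, and a segment tree accumulates them without subtraction.
3. Slabs that are no longer separated are merged by shifting offsets and adding tables.

The update takes $\tilde O(1)$ time per box that was live in $\Gamma$. The root is initialized in the same way, starting from $f_{j,S}=0$. When no box is live, there is one slab per axis, and the expectation of the $k$-th power of (3) is a sum of $O(1)$ products of table entries.

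It remains to choose the cuts. Consider the flats $\{y_i=\alpha,\ y_j=\beta\}$ that meet the interior of $\Gamma$, where $i<j$ and $\alpha,\beta$ are endpoints of one box. Give such a flat weight $2^{(i+j)/m}$. Cut axis 1 at the weighted median of the flats with $i=1$, if there are any. Then rename the axes $1,2,\dots,m$ as $m,1,\dots,m-1$.

Renaming multiplies the weights with $i=1$ by $2^{1-2/m}$ and the others by $2^{-2/m}$. The former have been halved by the cut, so each half retains at most $2^{-2/m}$ of the total weight $w$. There are at most $w$ live boxes. The recurrence $T(w)\le2T(2^{-2/m}w)+\tilde O(w)$ gives time $\tilde O(V^{m/2})$. □

**Theorem 2.** *For $m\ge3$, the polynomial $\sum_{x\subseteq\Psi}\prod_jw_{j,x_j}$ has a circuit of size $\tilde O(n^{(m+1)/3})$. Hence $\gamma(m,1)\le(m+1)/3$.*

*Proof.* Apply Lemma 3, with a suitable $r=\Theta(n^{1/3})$, to the axis-parallel flats of codimensions two and three through the points of $A$. Represent each grid interval by a generic point, so that every grid cell is assigned to one of the $O(n^{m/3})$ boxes.

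Within a box, each orthant $[0,p)$ that meets it restricts at most two coordinates, and only $O(n^{1/3})$ restrict two. The others shrink or remove the box. The two-sided orthants cut each axis into at most $s=O(n^{1/3})$ pieces, whose weights are sums of $O(\log n)$ node weights. For each pair of axes, they impose one monotone constraint.

It therefore suffices to find a circuit of size $\tilde O(s)$ for any sum $\sum_x\prod_jw_j(x_j)$ over $\{0,\dots,s-1\}^m$ subject to $O(1)$ constraints $f(x_i)\le g(x_j)$, with $f$ and $g$ monotone and integer-valued. Conditions on one variable are absorbed by setting weights to zero.

We eliminate $x_m$. Each constraint involving it bounds it by a monotone function of another variable. Split into $O(1)$ disjoint cases according to the largest lower bound $a$ and the smallest upper bound $b$, counting $0$ and $s-1$ as bounds. These cases are described by constraints of the allowed form.

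In the subcase $a=b$, the sum over $x_m$ is $w_m(a)$. For $a<b$, split further by the highest bit $\ell$ in which $a$ and $b$ differ. This subcase is described by
$$\lfloor a/2^{\ell+1}\rfloor=\lfloor b/2^{\ell+1}\rfloor,$$
which is a pair of allowed constraints, and by one-variable conditions on bit $\ell$. The sum over $[a,b]$ is then a suffix sum of the depth-appropriate block of $2^\ell$ values containing $a$, plus a prefix sum of the block containing $b$. Each summand depends on one variable and can be multiplied into its weight.

We obtain $O(\log s)$ sums with one variable fewer, using $\tilde O(s)$ gates. Induction gives the circuit, and (2) gives the bound on $\gamma(m,1)$. □

Two remarks place these results in context.

- The variance $\mathrm{EHVI}_2-\mathrm{EHVI}_1^2$ takes $\tilde O(n^{\lfloor m/2\rfloor})$ time, whereas squaring the box decomposition directly produces $V^2$ terms. This saving resembles the one Heinrich (1996) obtained for the $L_2$-discrepancy.
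- The elimination scheme in Theorem 2 comes from Bringmann (2012) and Chan (2013), who subtract prefix sums. Chan (2021) avoids subtraction for a maximization problem, with exponent $(7m+6)/18$. Splitting at the highest differing bit is a standard device for range sums. Our observation is that it preserves the class of constraints.

## Moments As Sums over Cliques

**Theorem 3.** *We have $\gamma(m,k)\ge b$ in each of the following cases, where $L\ge1$ and $t\ge2$ are integers.*

| Case | $m$ | $k$ | $b$ |
|---|---|---|---|
| (a) | $3$ | $\ge3$ | $3/2$ |
| (b) | $4$ | $\ge2$ | $3/2$ |
| (c) | $4$ | $\ge6L$ | $4L/(L+1)$ |
| (d) | $\ge5$ | $\ge2$ | $\lfloor2m/5\rfloor$ |
| (e) | $\ge5$ | $\ge t(t-1)$ | $\min\{m,\ t\lfloor m/5\rfloor\}$ |

The $k$ factors of $H(y)^k$ can use different parts of the front, and each part can test a different condition on the same $y$. We describe these tests first, then place them in one front, and then prove the theorem.

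### Gadgets

**Definition 3** (Gadget). A *gadget* is a set $Z\subseteq\{0,\dots,M-1\}^m$ together with a set $J$ of *visible* axes. The other axes are *hidden*. The set $Z$ is defined by:

- $O(M)$ *exclusions* of the form $x\not\le p$;
- $O(1)$ *ties* of the form $(\psi_j(x_j))_{j\in T}\in R$. Here $|T|\le3$, the $\psi_j$ are nondecreasing integer functions, and $R$ consists of $O(M)$ integer tuples with a common sum.

Every axis must occur in some tie with a strictly increasing $\psi_j$. Consequently, $Z$ is an antichain.

**Definition 4** (System). A *system* consists of gadgets $(Z_l,J_l)$ for $1\le l\le k$. Each has a hidden axis, and no two have the same axis as their only hidden axis. A *solution* is a choice of $x^l\in Z_l$ such that $x^l_j=x^{l'}_j$ whenever $j\in J_l\cap J_{l'}$.

The system *encodes* the $K$-cliques of a graph if its solutions correspond bijectively to the ordered $K$-cliques, and each position of the clique is a function of one fixed coordinate $x^l_j$.

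**Lemma 4.** *In each case of Theorem 3 and for every $\varepsilon>0$, there are constants $K,L$ with $K/(L+1)\ge b-\varepsilon$ and the following property. The $K$-cliques of any $N$-vertex graph are encoded by a system of $k$ gadgets with $M=N^{L+1}$, which can be built in $\tilde O(M)$ time.*

*Proof.* Name the vertices $0,\dots,N-1$ and put $Q=N^L$. An integer below $Q$ is read in base $N$ as a *word* of $L$ vertices. Unused axes of a gadget are hidden and tied to zero. Adding gadgets with all axes unused increases $k$ without changing the encoding.

**Case (a).** Take $L=1$. Gadget $l$ hides axis $l$. Its single tie says that the two visible coordinates are adjacent vertices and that $x_1+x_2+x_3=2N$. The solutions are the ordered triangles.

**Cases (b) and (c).** Let $E,E'$ be sets of vertex–word pairs. A *connector* has visible axes $i,i'$ and hidden axes $j,j'$. It consists of the points for which some vertex $u$ satisfies $(u,x_i)\in E$, $(u,x_{i'})\in E'$, and
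$$x_j=uQ+Q-1-x_i,\qquad x_{j'}=(N-1-u)Q+Q-1-x_{i'}.$$
It is defined by two ties. The first lists the values of $(x_i,x_j,Q\lfloor x_{j'}/Q\rfloor)$ arising from $E$. The second lists the values of $(x_{i'},x_{j'},Q\lfloor x_j/Q\rfloor)$ arising from $E'$. All these triples have sum $NQ-1$, and both ties force $u=\lfloor x_j/Q\rfloor$.

For (b), take $L=1$ and two connectors with visible axes 1 and 2. In the first, $E$ and $E'$ are adjacency. In the second, $E$ is equality and $E'$ is adjacency. This encodes triangles.

For (c), allow only words that are cliques. For every $i<i'$ and $s\le L$, use a connector saying that $u$ is the $s$-th vertex of $x_i$ and is adjacent to every vertex of $x_{i'}$. These $6L$ gadgets encode the $4L$-cliques.

**Cases (d) and (e).** Partition the first $b$ axes into at least two groups, so that $2|X|+3|Y|\le m$ for all distinct groups $X,Y$. For (d), use two groups of nearly equal size. For (e), use at most $t$ groups of size at most $\lfloor m/5\rfloor$.

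For each ordered pair $(X,Y)$, we build a gadget whose visible axes $X\cup Y$ hold words. Let $\mathrm{rev}$ reverse a word, and set $\mathrm{rev}(z)=0$ for $z\ge Q$.

- For $i\in X$, put $z_i=x_i$, and let one hidden axis hold $\bar z_i=Q-1-z_i$. This is a tie.
- For $i\in Y$, let two hidden axes hold $z_i=\mathrm{rev}(x_i)$ and $\bar z_i=Q-1-z_i$. This is also a tie: the functions $x_i$, $2Qz_i-\mathrm{rev}(z_i)$ and $2Q\bar z_i$ are strictly increasing, and their sum on these triples is $2Q(Q-1)$.

The gadget uses $2|X|+3|Y|\le m$ axes.

Prescribing a prefix of $z_i$ confines it to an interval. Given the ties, this amounts to upper bounds on $z_i$ and $\bar z_i$. One exclusion can therefore forbid a prefix or a pair of prefixes. Forbid every word that is not a clique. For $i\ne i'$ and $s+s'\le L+1$, also forbid every pair of prefixes of $z_i,z_{i'}$, of lengths $s,s'$, whose last vertices are not adjacent. This takes $O(N^{L+1})$ exclusions.

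Consider two vertices in different words, and choose distinct groups $X,Y$ whose union contains both words. The gadgets $(X,Y)$ and $(Y,X)$ read each word in opposite directions. If the vertices have positions $s,s'$ in one gadget, they have positions $L+1-s,L+1-s'$ in the other. One of the two sums is at most $L+1$, so their adjacency is tested. The system thus encodes the $bL$-cliques, and we take $L$ large. □

### Placing a System in One Front

Give the hidden axes of each gadget positive rational weights with sum one, so that different gadgets receive different weights on any common hidden axis. Definition 4 makes this possible. Scaling gives an integer $D>m$ and integer vectors $d^l$ with sum $D$, which vanish on $J_l$ and are at least 2 elsewhere.

Divide the cube $[0,(D+1)M)^m$ into the blocks
$$C(d)=\prod_j\big[(D-d_j)M,\ (D-d_j+1)M\big),\qquad d\in\{0,\dots,D\}^m.$$
Call $d_j$ the *level* of the block on axis $j$, and put $|d|=\sum_jd_j$. Inside a block, we measure coordinates from its lower corner.

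Let $W_l$ be any set obtained from $C(d^l)$ by removing $O(M)$ lower orthants. There is a front of $O(M)$ points whose region $\Psi$ consists of the outside of the cube, the blocks with $|d|<D$, and the sets $W_l$. To obtain it, take the apexes of the removed orthants, clipped to their blocks, and the upper corners of all other blocks with $|d|\ge D$. This works because blocks with $|d|=D$ are pairwise incomparable.

### Proof of Theorem 3

Put $s=\lceil3\log_2N\rceil$. Choose an $N$-vertex graph with $\Omega(N^K)$ cliques of size $K$ and no complete bipartite subgraph with $s$ vertices on each side. A uniformly random graph has the first property with probability bounded away from zero. It violates the second with probability at most $N^{2s}2^{-s^2}=o(1)$. Apply Lemma 4 to this graph.

Let $W_l$ consist of the unit cells $x$ that satisfy the exclusions of gadget $l$ and, for each tie, satisfy $\psi(x)\ge r$ for some $r\in R$. By Lemma 1 in dimension at most three, after reflection, the cells violating the latter condition form a union of $O(M)$ lower orthants. The placement above, with the unit grid, is therefore an instance of size $n=O(M)$.

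Let $\varphi_l(x)$ be the total, over the ties of gadget $l$, of the excess of $\sum_{j\in T}\psi_j(x_j)$ over the common sum of $R$. This is a sum of one-variable functions. On $W_l$ it is nonnegative, and it vanishes exactly on $Z_l$.

**Extracting the cliques.** We use three standard circuit operations (see Jerrum and Snir 1982).

- We may set variables to zero or one.
- Given weights on the variables, we may keep only the monomials of minimum weight. To do so, discard at each addition an input whose minimum weight is larger.
- We may keep only the monomials with prescribed constant degrees in $O(1)$ groups of variables. To do so, split each gate by its degrees.

Each operation increases the size by at most a constant factor.

Start with a circuit for $P_k$. For $0\le a<M$, let $q_{j,a}$ be the variable $\pi_{j,t,0}$ of the interval immediately after the $a$-th unit interval of level 0. Set all other $\pi$-variables to zero. On an axis visible to no gadget, keep only $q_{j,0}$. By (1), what remains is
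$$\sum_a\prod_jq_{j,a_j}\Big(\sum_{x\subseteq\Psi,\ x\le DM\mathbf 1+a}\ \prod_j\lambda_{j,x_j}\Big)^k,$$
where $x$ is written in global coordinates.

Group the $\lambda$-variables by axis and level. Keep the degrees of a product of one cell from each $C(d^l)$. The levels of the $k$ cells in a surviving term add up to $kD$, and each cell has $|d|\le D$. Hence every cell has $|d|=D$ and lies in some $W_l$. Each gadget has a hidden group that no other gadget uses, so there is exactly one cell $x^l$ in each $W_l$.

Next minimize $\sum_l\sum_{j\in J_l}(a_j-x^l_j)$. This forces $x^l_j=a_j$ on visible axes. Then minimize $\sum_l\varphi_l(x^l)$, placing its visible terms on the $q$-variables and its hidden terms on the $\lambda$-variables. Both minima are zero because solutions exist. Finally, set the $\lambda$-variables of level 0 to one.

The monomials of the resulting polynomial $f$ correspond to the ordered $K$-cliques. Each has one variable from each $q$-group and each hidden group, and each clique position is read from one such group.

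**Counting gates.** We use the thin-set argument of Gashkov and Sergeev (2012). Put $\tau=s^K$. Suppose that $\mathcal X,\mathcal Y$ are nonempty sets of monomials and that every product from $\mathcal X\times\mathcal Y$ occurs in $f$. Then each group is always supplied by the same side. If both sets had more than $\tau$ members, one clique position on each side would take more than $s$ values. This would give a forbidden bipartite subgraph. Thus
$$\min(|\mathcal X|,|\mathcal Y|)\le\tau.\tag{4}$$

Follow a derivation of a monomial of $f$ down from the output. Keep moving to a used input with more than $\tau$ monomials, as long as one exists. At the final gate $g$, the monomial factors as $\alpha\beta$, where $\alpha$ is produced by $g$ and $\beta$ times every monomial of $g$ occurs in $f$.

There are at most $2\tau^2$ choices for $\alpha$, because the used inputs of $g$ have at most $\tau$ monomials each. By (4), there are at most $\tau$ choices for $\beta$. The circuit therefore has $\Omega(N^K/\tau^3)$ gates. Since $\tau$ is polylogarithmic and $n=O(N^{L+1})$, we get $\gamma(m,k)\ge K/(L+1)\ge b-\varepsilon$. □

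**Corollary 1.** *The last two rows of Table 1 hold. In particular,*
$$\lim_{k\to\infty}\gamma(m,k)=\begin{cases}1,&m=2,\\3/2,&m=3,\\m,&m\ge4.\end{cases}$$
*Moreover, $\gamma(m,2)>\gamma(m,1)$ for every $m\ge18$.*

*Proof.* Combine Theorems 1 and 3, and note that a circuit must read $\Omega(n)$ inputs. In case (e), $t=9$ gives $b=m$ for all $m\ge5$, and $t=5$ suffices when $5$ divides $m$. The last claim follows from Theorem 2, since $\lfloor2m/5\rfloor>(m+1)/3$ for $m\ge18$. □

**Corollary 2.** *Let $m,k,b$ be as in Theorem 3. Suppose that $P_k$ is always a sum of $n^{o(1)}$ hypervolume improvements, each with $O(n)$ points and $m'$ objectives. Suppose also that, as in (2), their coordinate orders depend only on the instance and their interval lengths have circuits of size $\tilde O(n)$. Then $m'\ge3b-1$. In particular, $m'\ge3m-1$ for $m\ge5$ and $k\ge72$.*

*Proof.* Theorem 2 gives $b\le(\max\{m',3\}+1)/3$. Since $b\ge3/2$, the maximum is $m'$. □

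## Expected Utility As Clique Detection

Theorem 3 does not cover algorithms that subtract or that exploit the Gaussian distribution. For those, we give a reduction.

**Theorem 4.** *Let $m,k,b$ be as in Theorem 3. Let $U$ be measurable, of at most polynomial growth, and $k+1$ times continuously differentiable near some $h_0>0$ with $U^{(k)}(h_0)\ne0$.*

*Suppose that, for every constant $C$, one can compute $\mathbb E[U(H(y))]$ within $n^{-C}$ in $O(n^c)$ time, where $c\ge1$, for independent Gaussians and $O(\log n)$-bit rational inputs. Then, for every $\varepsilon>0$, there is a $K$ such that $K$-cliques can be detected in $O(N^{(c/b+\varepsilon)K})$ time.*

*Proof.* By Lemma 4, it suffices to decide whether a system has a solution using $O(1)$ calls of size $O(M)$.

**Signed decomposition.** The points satisfying a tie form the set
$$\bigcup_{r\in R}\{\psi(x)\le r\}\ \setminus\bigcup_{r\in R,\ j\in T}\{\psi(x)\le r-e_j\}.$$
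Hence $\hat Z_l=Z_l+[0,1)^m$ is a Boolean combination of $O(1)$ unions of $O(M)$ lower orthants. Since $Z_l$ is an antichain,
$$Z_l^\circ:=Z_l+[0,\tfrac12)^m=\hat Z_l\cap(\hat Z_l-\tfrac12\mathbf 1).$$
So $Z_l^\circ$ and its translates are also such combinations. Expand their indicators as polynomials in the indicators of the complements of these unions. On the block $C(d^l)$, this gives
$$\chi_l:=\sum_{S\subseteq J_l}(-1)^{|S|}\mathbf 1_{Z_l^\circ+\frac12\sum_{j\in S}e_j}=\sum_\alpha c_{l,\alpha}\mathbf 1_{W_{l,\alpha}}.$$
The right side has $O(1)$ terms with bounded integer coefficients, and each $W_{l,\alpha}$ is the block minus $O(M)$ lower orthants.

**The calls.** Choose a rational $\beta>0$ with $\beta^m$ close to $h_0$, so that $\kappa=U^{(k)}(\beta^m)\ne0$. Put $\eta=M^{-(mk+m+3)}$. In the placement, give level 1 length $\beta$ on every axis, and scale all other levels by $\eta$. Let $y=\mu+\eta z$, where $\mu$ is the lower corner of $C(0)$ and $z\sim\mathcal N(0,M^2I)$.

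For each $(\alpha_1,\dots,\alpha_k)$ and each $S\subseteq\{1,\dots,k\}$, use the front with $W_l=W_{l,\alpha_l}$ for $l\in S$ and $W_l=\emptyset$ otherwise. Its HVI is $H_0+\sum_{l\in S}F_{l,\alpha_l}$. Here $H_0$ is common to all calls, and
$$F_{l,\alpha}(y)=\mathrm{vol}(W_{l,\alpha}\cap[0,y])\le(\eta M)^m.$$
The calls determine the expectation of
$$\Delta=\sum_{\alpha_1,\dots,\alpha_k}\prod_lc_{l,\alpha_l}\sum_S(-1)^{k-|S|}\,U\Big(H_0+\sum_{l\in S}F_{l,\alpha_l}\Big).$$

**The gap.** The event $\|z\|_\infty>M^2$ contributes $e^{-\Omega(M^2)}$, because $U$ grows polynomially. Outside this event, every HVI above equals $\beta^m+O(\eta M^2)$. Indeed, the block $C(1,\dots,1)$ is non-dominated, and $H(y)\le\prod_jy_j$.

The alternating sum over $S$ equals
$$\prod_lF_{l,\alpha_l}\int_{[0,1]^k}U^{(k)}\Big(H_0+\sum_l\theta_lF_{l,\alpha_l}\Big)\,d\theta.$$
It follows that
$$\Delta=\kappa\prod_lT_l+O(\eta^{mk+1}M^{mk+2}),\qquad T_l=\int_{[0,y]}\chi_l.$$
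The point $y$ lies above all hidden levels. With $\Lambda(s)=\max\{0,\min(s,1-s)\}$, we thus have
$$T_l=\eta^m2^{|J_l|-m}\sum_{x\in Z_l}\prod_{j\in J_l}\Lambda(z_j-x_j)\ge0.$$

Distinct integer translates of $\Lambda$ are never positive at the same point. If there is no solution, then $\prod_lT_l=0$, and so $|\mathbb E\Delta|=O(\eta^{mk}M^{-m-1})$.

If there is a solution, then $\prod_lT_l\ge(\eta/4)^{mk}$ on a cube of side $1/2$ inside $[0,M]^m$. This cube has probability $\Omega(M^{-m})$, so $|\mathbb E\Delta|=\Omega(\eta^{mk}M^{-m})$. Inverse-polynomial accuracy separates the two cases. □

The combinatorial clique conjecture states that no combinatorial algorithm detects $K$-cliques in $O(N^{K-\varepsilon})$ time, for any $K\ge3$ and $\varepsilon>0$ (see Abboud, Safier, and Wallheimer 2026). As usual, "combinatorial" informally excludes methods such as fast matrix multiplication. Our reduction uses none.

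**Corollary 3.** *Under this conjecture, no combinatorial algorithm attains the accuracy of Theorem 4 for*

1. *the variance of HVI in $\tilde O(n^{m/3})$ time, when $m=4$, $m=5$ or $m\ge13$;*
2. *$\mathbb E[U(H)]$ in $O(n^{m-\varepsilon})$ time, when $m\ge4$ and $U$ is smooth on $(0,\infty)$, of at most polynomial growth, and not a polynomial there.*

*Proof.* The variance and EHVI together give $\mathrm{EHVI}_2$, and cases (b) and (d) have $b>m/3$ for the listed $m$. In the second statement, no derivative of $U$ vanishes identically, so cases (c) and (e) apply with arbitrarily large $k$. □

Three remarks follow.

- Corollary 3 covers the risk-averse utilities $\sqrt h$, $\log(1+h)$ and $1-e^{-h}$. It concerns accurate evaluation and does not rule out coarse Monte Carlo estimates.
- The exponent jumps from $3/2$ to $4$ between three and four objectives. Four is the first dimension with room for a connector, which needs two visible and two hidden axes.
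- Encoding non-edges by boxes is due to Chan (2010), pairing a coordinate with its negation appears in Bringmann (2013), and encoding vertices in prefixes is due to Künnemann (2022) and Gorbachev and Künnemann (2023). The new step is to let different factors of a moment read the same coordinates in different orders.

## Conclusion

The speedup of Deng et al. relies on the criterion being linear in the improvement. For high moments, we determined the subtraction-free exponent in every dimension, and for $m\ge4$ it is that of the plain grid method. For the second moment, our bounds match when $m=2,3,5$.

We have not determined the exponent of the second moment for $m=4$ or $m\ge6$, nor the smallest moment that reaches exponent $m$. For unrestricted algorithms, our results are reductions rather than unconditional lower bounds.

## References

Abboud, A.; Safier, R.; and Wallheimer, N. 2026. Equivalent Dichotomies for Triangle Detection in Subgraph, Induced, and Colored H-Free Graphs. arXiv:2602.23196.

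Atserias, A.; Grohe, M.; and Marx, D. 2013. Size Bounds and Query Plans for Relational Joins. *SIAM Journal on Computing*, 42(4).

Bringmann, K. 2012. An Improved Algorithm for Klee's Measure Problem on Fat Boxes. *Computational Geometry*, 45.

Bringmann, K. 2013. Bringing Order to Special Cases of Klee's Measure Problem. In *MFCS*.

Chan, T. M. 2010. A (Slightly) Faster Algorithm for Klee's Measure Problem. *Computational Geometry*, 43.

Chan, T. M. 2013. Klee's Measure Problem Made Easy. In *FOCS*.

Chan, T. M. 2021. Faster Algorithms for Largest Empty Rectangles and Boxes. arXiv:2103.08043.

Deng, J.; Sun, J.; Zhang, Q.; and Li, H. 2025. Expected Hypervolume Improvement Is a Particular Hypervolume Improvement. In *AAAI*.

Emmerich, M. T. M. 2026. On the Arithmetic Complexity of Hypervolume Indicator Computation and Klee's Measure Problem: Lower Bounds via Reduction from the Permanent. arXiv:2612.01636.

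Fischer, N. 2026. The Hyperclique Hypothesis Is False. arXiv:2611.03880.

Gashkov, S. B.; and Sergeev, I. S. 2012. A Method for Deriving Lower Bounds for the Complexity of Monotone Arithmetic Circuits Computing Real Polynomials. *Sbornik: Mathematics*, 203(10).

Gorbachev, E.; and Künnemann, M. 2023. Combinatorial Designs Meet Hypercliques: Higher Lower Bounds for Klee's Measure Problem and Related Problems in Dimensions $d\ge4$. arXiv:2303.08612.

Heinrich, S. 1996. Efficient Algorithms for Computing the $L_2$-Discrepancy. *Mathematics of Computation*, 65.

Hupkens, I.; Emmerich, M.; and Deutz, A. 2014. Faster Computation of Expected Hypervolume Improvement. arXiv:1408.7114.

Jerrum, M.; and Snir, M. 1982. Some Exact Complexity Results for Straight-Line Computations over Semirings. *Journal of the ACM*, 29(3).

Kaplan, H.; Rubin, N.; Sharir, M.; and Verbin, E. 2008. Efficient Colored Orthogonal Range Counting. *SIAM Journal on Computing*, 38(3).

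Künnemann, M. 2022. A Tight (Non-Combinatorial) Conditional Lower Bound for Klee's Measure Problem in 3D. In *FOCS*.

Ngo, H. Q.; Porat, E.; Ré, C.; and Rudra, A. 2018. Worst-Case Optimal Join Algorithms. *Journal of the ACM*, 65(3).

Overmars, M. H.; and Yap, C.-K. 1991. New Upper Bounds in Klee's Measure Problem. *SIAM Journal on Computing*, 20(6).

Schonlau, M.; Welch, W. J.; and Jones, D. R. 1998. Global versus Local Search in Constrained Optimization of Computer Models. *IMS Lecture Notes–Monograph Series*, 34.

Wang, H.; Yang, K.; and Affenzeller, M. 2024. Probability Distribution of Hypervolume Improvement in Bi-objective Bayesian Optimization. In *ICML*. arXiv:2205.05505.

Yang, K.; Emmerich, M. T. M.; Deutz, A. H.; and Bäck, T. 2019. Efficient Computation of Expected Hypervolume Improvement Using Box Decomposition Algorithms. *Journal of Global Optimization*, 75(1).
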